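\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\BDPL}{BDPL}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Tight Likelihood Ratio Bound\\
for Randomized Response over Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are correlated, a noisy copy of one entry also reveals something
about the others. Chakrabarti, Gao, Saraf, Schoenebeck and Yu determined, up to
negligible factors, the largest likelihood ratio for one bit of a binary Markov
chain that is released through randomized response. We give a short,
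self-contained proof of their theorem. The worst-case log-likelihood ratio is a
sum of $n$ consecutive terms of one symmetric series, whose terms are positive
and decrease geometrically away from its center. The upper bound, its tightness
and the exact position of the most exposed bit all follow at once. We also show
by example that their separate reduction from Bayesian differential privacy to
this likelihood ratio does not hold.
\end{abstract}

\section{Introduction}
Differential privacy limits how much the output of an algorithm can depend on
one entry of a database. It need not limit, to the same degree, what the output
reveals about that entry. Suppose that a wearable device records one bit every
minute, and flips each bit with some probability before publishing it. If the
true bit seldom changes, then the reports just before and after noon are
evidence about the bit at noon. Bayesian differential privacy (BDP), due to
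Yang, Sato and Nakagawa~\cite{yang}, accounts for such evidence by including
the distribution of the data in the definition of privacy.

Chakrabarti, Gao, Saraf, Schoenebeck and Yu~\cite{cgssy} study this situation
for a stationary, lazy, binary Markov chain. Their main
theorem~\cite[Theorem~1]{cgssy} bounds in closed form the likelihood ratio
between the two values of any one bit. It also says that the worst case is the
all-zero output with a target near the middle of the chain, and that the bound
is then tight up to negligible factors.

\subsection{Our Contribution}
We prove every part of that theorem, for the whole range of parameters. The
original proof computes the likelihood ratio at the all-zero output explicitly,
for each length and position, and then optimizes the formula. We never compute
it. We instead ask how much the worst-case log-likelihood ratio grows when one
more output is added at distance $k$ from the target. A single derivative bound
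shows that these increments are positive and shrink geometrically. This locates
the worst position and proves tightness, and one quadratic equation supplies
the constant. The argument also replaces the position $n/2\pm O(1)$ found
in~\cite{cgssy} by the exact middle of the chain.

The theorem concerns an adversary who knows none of the true bits. A second
result of~\cite{cgssy} asserts that no other adversary has a larger privacy
loss. We give a counterexample to that assertion, which does not affect the
main theorem.

\subsection{Related Work}
The only earlier proof of the full theorem that we know is the one
in~\cite{cgssy}. We retain its first two ideas: to split the chain at the
target, and to identify the worst output by a monotone induction.

The scalar recursion that we use is classical. Ordentlich and
Weissman~\cite{ow} use it, and the range of values it takes, in their study of
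filtering and denoising binary Markov sources. For symmetric chains and
symmetric noise, Verbitskiy~\cite[Lemma~3.2]{verbitskiy} obtains geometric
convergence from a derivative bound just as we do, and he traces the recursion
to work on the Ising chain. The contraction is an instance of Birkhoff's
theorem on positive matrices~\cite{birkhoff}.

In privacy, Cao, Yoshikawa, Xiao and Xiong~\cite{cao} split the leakage under
Markov correlations into backward and forward parts, compute each by a scalar
recursion, and study its supremum. Ghosh and Kleinberg~\cite{gk} use the FKG
inequality to find the worst differentially private mechanism for any
positively affiliated distribution. We claim none of these tools as new. Our
observation is that the whole theorem of~\cite{cgssy} can be read off the
increments of the recursion. Our proofs do not rely on any cited result.

\smallskip\noindent\textbf{Roadmap} Section~\ref{sec:prelim} fixes the model.
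Section~\ref{sec:main} states the theorem, derives it from two lemmas, and
discusses informed adversaries. Section~\ref{sec:compare} compares the two
proofs. The lemmas and the counterexample are proved in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. A function of $n$ is \emph{negligible} if it is
$O(n^{-k})$ for every $k$. Implied constants may depend on the transition and
noise probabilities, but not on $n$.

\subsection{Markov Chains}\label{sec:mc}
The database $X_1,\dots,X_n$ is a Markov chain on $\bits$ with transition
matrix and initial distribution
\[
P=\begin{bmatrix}1-q&q\\ r&1-r\end{bmatrix},\qquad
\pi=\Big(\frac{r}{q+r},\frac{q}{q+r}\Big),\qquad 0<q,r<\tfrac12 .
\]
Since $\pi_xP_{x,y}=\pi_yP_{y,x}$ for all $x,y$, every path has the same
probability as its reversal. Hence, given $X_i=x$, the sequences
$X_{i+1},\dots,X_n$ and $X_{i-1},\dots,X_1$ are both distributed as the
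successive steps of the chain $P$ started from $x$. By the Markov property they
are conditionally independent.

\subsection{Bayesian Differential Privacy}
The adversary $A(i,K)$ targets the bit $X_i$ and knows the bits $X_K$, where
$K\subseteq[n]\setminus\{i\}$.

\begin{definition}[\cite{yang}, in the notation of \cite{cgssy}]
For a mechanism with discrete output $\Z$, the privacy loss of $A(i,K)$ is
\[
\BDPL(A(i,K))=\sup_{x,x',\mathbf{x}_K,\z}
\frac{\Pr[\Z=\z\mid X_i=x,\ X_K=\mathbf{x}_K]}
     {\Pr[\Z=\z\mid X_i=x',\ X_K=\mathbf{x}_K]} .
\]
The mechanism is $\eps$-BDP if every adversary has loss at most $e^\eps$.
\end{definition}

\section{The Tight Bound for Independent Noise}\label{sec:main}
The mechanism of~\cite{cgssy} publishes $\Z=(Z_1,\dots,Z_n)$. It perturbs the
bits independently, with $\Pr[Z_j=b\mid X_j=x]=B_{x,b}$, where
\[
B=\begin{bmatrix}1-\rho_0&\rho_0\\ \rho_1&1-\rho_1\end{bmatrix},\qquad
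0<\rho_0,\rho_1<\tfrac12 .
\]
The likelihood ratio for the $i$th bit is
\[
L_i(\z)=\frac{\Pr[\Z=\z\mid X_i=0]}{\Pr[\Z=\z\mid X_i=1]} .
\]
We express the error term using the two constants
\[
h=\ln\frac{1-\rho_0}{\rho_1}>0,\qquad
\tau=\frac{1-q-r}{(1-q)(1-r)}\in(0,1).
\]
The following is Theorem~1 of~\cite{cgssy}, with the worst position and the
negligible factor made explicit.

\begin{theorem}\label{thm:main}
Let $0<q,r,\rho_0,\rho_1<1/2$ and $n\ge1$. Put $c=2r\rho_1$, $d=2r(1-\rho_0)$
and
\begin{align*}
a={}&\sqrt{(1-q)^2(1-\rho_0)^2-2(1-q-r-qr)(1-\rho_0)\rho_1+(1-r)^2\rho_1^2}\\
&+(1-q)(1-\rho_0)-(1-r)\rho_1 .
\end{align*}
\begin{enumerate}
\item[(i)] $L_i(\z)\le a^2/(cd)$ for all $i\in[n]$ and $\z\in\bits^n$.
\item[(ii)] For each $i$, the only maximizer of $L_i$ is $\z=\zero$. The
indices that maximize $L_i(\zero)$ are exactly $\lfloor(n+1)/2\rfloor$ and
$\lceil(n+1)/2\rceil$.
\item[(iii)] For each $i\in[n]$,
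\[
0<\ln\frac{a^2}{cd}-\ln L_i(\zero)\le
\frac{h}{1-\tau}\big(\tau^{i}+\tau^{n+1-i}\big).
\]
Thus $L_i(\zero)=(1-O(\tau^{n/2}))\,a^2/(cd)$ for $i=n/2\pm O(1)$, and (i) is
tight up to a negligible factor.
\end{enumerate}
\end{theorem}

Renaming the two states gives the corresponding statement for $1/L_i$, with
$(q,\rho_0)$ and $(r,\rho_1)$ exchanged and with the all-one output as the
worst case.

\subsection{Proof of Theorem~\ref{thm:main}}
Passing through one transition of the chain turns a log-likelihood ratio $t$
into
\[
F(t)=\ln\frac{(1-q)e^t+q}{re^t+1-r},
\]
and observing a zero adds $h$ to it. Accordingly, we define a sequence and its
increments by
\[
t_0=0,\quad t_{k+1}=F(h+t_k);\qquad\quad
\delta_0=h,\quad \delta_{k+1}=t_{k+1}-t_k\qquad(k\ge0).
\]
These numbers do not depend on $n$ or $i$. The first lemma says that in the
worst case an output at distance $k$ from the target contributes $\delta_k$,
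and that farther outputs contribute less.

\begin{lemma}\label{lem:window}
We have $0<\delta_{k+1}\le\tau\delta_k$ for all $k\ge0$. For all $i\in[n]$ and
$\z\in\bits^n$,
\[
\ln L_i(\z)\le\sum_{j=1}^n\delta_{|j-i|},
\]
with equality if and only if $\z=\zero$.
\end{lemma}

The second lemma evaluates the same sum when it is extended forever in both
directions.

\begin{lemma}\label{lem:total}
$\displaystyle\sum_{k\in\mathbb{Z}}\delta_{|k|}=\ln\frac{a^2}{cd}$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:window} and~\ref{app:total}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:window}, the only maximizer of $L_i$ is $\zero$. Subtracting
the finite sum from the infinite one leaves two tails:
\[
\ln\frac{a^2}{cd}-\ln L_i(\zero)
=\sum_{k\ge i}\delta_k+\sum_{k\ge n+1-i}\delta_k .
\]
Since $0<\delta_k\le h\tau^k$, this gives (i) and (iii). Moving the target one
step to the right gains one term and loses another:
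\[
\ln L_{i+1}(\zero)-\ln L_i(\zero)=\delta_i-\delta_{n-i}\qquad(1\le i<n).
\]
As $\delta_k$ is strictly decreasing, this difference is positive for $i<n/2$,
zero for $i=n/2$, and negative for $i>n/2$. This gives (ii).
\end{proof}

\subsection{Is the Uninformed Adversary the Worst?}
Theorem~\ref{thm:main} and its counterpart for $1/L_i$ bound the loss of
$A(i,\emptyset)$. To obtain BDP, \cite[Theorem~2]{cgssy} asserts that removing
an index from $K$ never decreases the loss. The argument there takes the worst
value of the known bits to be zero. However, an observed zero can be stronger
evidence about $X_i$ when the known bit beyond it is a one, and the assertion
fails.

\begin{proposition}\label{prop:informed}
Let $q=r=1/4$, $\rho_0=\rho_1=1/10$ and $3\le i\le n-2$. Then
\[
\BDPL(A(i,\emptyset))\le\frac{a^2}{cd}<66<\frac{625}{9}
\le\BDPL(A(i,\{i-2,i+2\})).
\]
\end{proposition}

The calculation is in Appendix~\ref{app:informed}. The gap is present for every
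$n\ge5$, so it is not negligible.

\section{Comparison with the Original Proof}\label{sec:compare}
After identifying the worst output, the proof in~\cite{cgssy} diagonalizes a
forward and a backward $2\times2$ recurrence. The upper bound is derived from
the resulting formulas together with inequalities among the eigenvector
entries, whose proof is omitted there. To find the worst position, the two
formulas are multiplied out in terms of eight auxiliary constants. Two
identities among those constants then allow an application of the AM--GM
inequality.

All of these steps are absent here. The same recursion serves both sides of the
target, and it is never solved. The upper bound holds because the $\delta_k$
are positive, the middle is worst because they decrease, and the bound is tight
because they decrease geometrically. These three facts come from the one
inequality $0<F'\le\tau$.

The exact rate of convergence is not part of the theorem, but it too is
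available without diagonalizing. Let $t_\infty=\lim t_k$ and
$\sigma=F'(h+t_\infty)$. The proof of Lemma~\ref{lem:window} gives
$\delta_{k+1}/\delta_k=F'(\xi_k)$ with $\xi_k=h+t_\infty+O(\tau^k)$. Since $F'$
is smooth and positive, this ratio is $\sigma\exp(O(\tau^k))$. Hence
$\delta_k=\Theta(\sigma^k)$, and the gap in (iii) is $\Theta(\sigma^{n/2})$ at
the middle of the chain.

\section{Conclusion}
We reproved the likelihood ratio theorem of Chakrabarti et al.\ by assigning to
each output a contribution that depends only on its distance from the target.
The bound is the sum over all distances, and a finite chain misses only two
geometric tails. Proposition~\ref{prop:informed} marks the limit of what this
bound guarantees: to calibrate the noise for BDP, one must also maximize over
the positions and values of the bits that the adversary knows.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

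\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}
\begin{proof}
We have $F(0)=0$ and
\[
0<F'(t)=\frac{(1-q-r)\,e^t}{\big((1-q)e^t+q\big)\big(re^t+1-r\big)}\le\tau,
\]
because the denominator is at least $(1-q)e^t(1-r)$. Now $\delta_1=F(h)-F(0)$,
and $\delta_{k+1}=F(h+t_k)-F(h+t_{k-1})$ for $k\ge1$. In each case the two
arguments differ by the preceding increment. So the mean value theorem and
induction give $0<\delta_{k+1}\le\tau\delta_k$.

For a word $w\in\bits^k$, let $p_x(w)$ be the probability that the chain
started from $x$ produces the noisy outputs $w$ in its next $k$ steps. Put
$\ell(w)=\ln(p_0(w)/p_1(w))$, which is $0$ for the empty word. For a bit $b$,
put $h_b=\ln(B_{0,b}/B_{1,b})$, so that $h_1<0<h_0=h$. Conditioning on the
first step gives
\[
p_x(bw)=P_{x,0}B_{0,b}\,p_0(w)+P_{x,1}B_{1,b}\,p_1(w),
\qquad\text{and so}\qquad
\ell(bw)=F\big(h_b+\ell(w)\big).
\]
Since $F$ is strictly increasing, induction on $k$ shows that $\ell(w)\le t_k$,
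with equality exactly when $w$ contains no one. By Section~\ref{sec:mc}, given
$X_i$ the two sides of the target are independent runs of this same chain.
Therefore
\[
\ln L_i(\z)=h_{z_i}+\ell(z_{i-1}\cdots z_1)+\ell(z_{i+1}\cdots z_n)
\le h+t_{i-1}+t_{n-i}=\sum_{j=1}^n\delta_{|j-i|},
\]
with equality exactly when $\z=\zero$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:total}}\label{app:total}
\begin{proof}
By Lemma~\ref{lem:window}, $t_k$ converges to a finite limit $t_\infty$, and
the sum in question is $h+2t_\infty$. By continuity, $t_\infty=F(h+t_\infty)$.
For $u=e^{t_\infty}$ this reads
\[
u=\frac{(1-q)(1-\rho_0)u+q\rho_1}{r(1-\rho_0)u+(1-r)\rho_1},
\qquad\text{that is,}\qquad
r(1-\rho_0)u^2-mu-q\rho_1=0,
\]
where $m=(1-q)(1-\rho_0)-(1-r)\rho_1$. The only positive root is
\[
u=\frac{m+\sqrt{m^2+4qr(1-\rho_0)\rho_1}}{2r(1-\rho_0)}=\frac ad .
\]
Here the radicand agrees with the one in $a$ because
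$(1-q)(1-r)-2qr=1-q-r-qr$. Finally $e^h=d/c$, so
$e^{h+2t_\infty}=(d/c)(a/d)^2=a^2/(cd)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:informed}}\label{app:informed}
\begin{proof}
Here $a=3(4+\sqrt{17})/20$, $c=1/20$ and $d=9/20$, so
$a^2/(cd)=33+8\sqrt{17}<66$. The parameters are symmetric, so
Theorem~\ref{thm:main} bounds both $L_i$ and $1/L_i$ by this number.

Now condition on $X_{i-2}=X_{i+2}=1$ and on the value of $X_i$, and take
$\z=\zero$. The outputs $Z_{i-1}$, $Z_i$, $Z_{i+1}$ and the vector of all other
outputs are then independent, and the law of that vector does not depend on
$X_i$. The output $Z_i=0$ contributes a factor $9$ to the ratio.

Let $j=i\pm1$. If $X_i=0$, the two neighbors of $X_j$ disagree. Then $X_j$ is
uniform, and $Z_j=0$ has probability $1/2$. If $X_i=1$, both neighbors equal
$1$. Then $X_j=0$ has probability $(1/4)^2/((1/4)^2+(3/4)^2)=1/10$, and $Z_j=0$
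has probability $\frac1{10}\cdot\frac9{10}+\frac9{10}\cdot\frac1{10}=\frac9{50}$.
The ratio is therefore $9\cdot(25/9)^2=625/9$.
\end{proof}

\end{document}
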